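# THE PRICE OF NEAREST NEIGHBOUR PRE-SMOOTHING UNDER RANDOM DESIGN

Claude

*Autonomous unpublished manuscript*

**Summary**

The Gasser–Müller estimator and the binned convolution estimator both turn the data into a function by a local first step, and then convolve that function with a kernel. Under random design the first step inflates the variance. We ask how small the inflation factor can be if this step sees only the $M$ nearest design points.

We treat all linear first steps of bounded variance that reproduce polynomials of degree $q$. The errors are homoscedastic, the design density is continuous and positive at the point of estimation, and $n\to\infty$ with $M$ fixed. On the line, with $q=0$, the least factor is exactly $1+1/(2M)$ for every $M$. In dimension $d$ it is
$$1+\binom{j+d/2}{j}^2\,\frac{1+o(1)}{2^dM},\qquad j=\lfloor q/2\rfloor,$$
as $M\to\infty$. Nearest neighbour averaging has the best constant only when $d=1$. For $d\ge2$ and large $M$ we construct nonnegative weights that improve on it.

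*Key words and phrases:* kernel regression; binning; matching; information inequality; Poisson process.

*AMS Subject Classification:* Primary 62G08, Secondary 62G20, 60G55.

*Short title:* Optimal Pre-smoothing

## 1 Introduction

The estimator of Gasser and Müller (1979) (short: G–M estimator) has a bias that does not involve the design density. Under random design it pays for this with a variance factor of $3/2$; see Chu and Marron (1991). Several remedies insert a smoothing step before the convolution. Wu and Chu (1992) use a Nadaraya–Watson estimator. Kneip and Engel (1994) use bin means, which gives their binned convolution estimator (BCE). For bins of width $b$ and a uniform design they obtain the factor $1+1/(nb)$ to first order, and their rule for the bin size rests on this term. Related proposals are due to Herrmann (1996) and Hall, Park and Turlach (1998).

The term $1/(nb)$ is the reciprocal of the mean number of observations that the first step uses at one location. This suggests a question. Is such a term unavoidable, and what is the best that any first step can do with that many observations?

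The closest earlier results compute the factor for particular rules. Averaging the $M$ nearest responses is known in causal inference as matching. Abadie and Imbens (2006) found its factor $1+1/(2M)$ on the line. Devroye et al. (2017) treated $M=1$ in higher dimensions, and Chen and Han (2024) treated general $M$. Efficiency is recovered when the number of neighbours diverges (Lewbel and Schennach, 2007; Lin, Ding and Han, 2023). Holzmann and Meister (2024) replace the average by a polynomial fit to a fixed number of neighbours. We know of no earlier lower bound over all rules that use $M$ neighbours, and of no rule shown to be best among them.

This paper gives such a bound for every $M$. The bound is exact on the line when only constants are to be reproduced. Its leading constant is sharp in every dimension and for every polynomial degree.

The proof adapts the idea of Wolfowitz's (1947) sequential Cramér–Rao inequality, with a stopping set (see Zuyev, 1999) in place of a stopping time. The rules attaining the constant contain a correction by pairs of design points, in the spirit of the second order influence functions of Robins et al. (2008).

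Section 2 fixes the notation. Section 3 states the bound and constructs the optimal rules. Section 4 compares them with matching and with binning. Proofs are in the Appendix.

## 2 Pre-smoothing and the Variance Factor

We observe $Y_i=m(X_i)+\epsilon_i$, $i=1,\dots,n$. The $X_i\in\mathbb R^d$ are i.i.d. with density $f$. The $\epsilon_i$ are i.i.d. and independent of the design, with mean $0$ and variance $\sigma^2$.

A *pre-smoother* is a function $\tilde m(z)=\sum_i a_i(z)Y_i$ whose weights depend on the design. With $K_h=h^{-d}K(\cdot/h)$, it defines the convolution estimator
$$\hat m(x)=\int K_h(x-z)\tilde m(z)\,dz=\sum_i W_iY_i,\qquad W_i=\int K_h(x-z)a_i(z)\,dz .\tag{2.1}$$
The *variance factor* $\kappa_n$ is defined by
$$\mathrm E\,\mathrm{Var}(\hat m(x)\mid X_1,\dots,X_n)=\sigma^2\,\mathrm E\sum_iW_i^2=\kappa_n\,\frac{\sigma^2\|K\|^2}{nh^df(x)},\tag{2.2}$$
where $\|K\|^2=\int K^2$. The value $1$ corresponds to the usual asymptotic variance of the local linear estimator. A lower bound for (2.2) is also a lower bound for the unconditional variance.

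On the line the familiar cases are these.

| Estimator | Pre-smoother | Limit of $\kappa_n$ |
|---|---|---|
| G–M | nearest response | $3/2$ |
| Matching | mean of the $M$ nearest responses | $1+1/(2M)$ |
| BCE, $nf(x)b\to\lambda$ | bin mean | $1+1/\lambda+O(\lambda^{-2})$ |

We write $\mathcal P_q$ for the polynomials of degree at most $q$, $B$ for the closed unit ball, and $\nu$ for Lebesgue measure divided by the volume of $B$. The distance from $z$ to its $M$-th nearest design point is $\rho(z)$. The *window* is the set $\{z:K_h(x-z)\neq0\}$.

## 3 Optimal Pre-smoothers

**Assumptions**

(A 1). The density $f$ is bounded and has bounded support. It is continuous and positive at $x$.

(A 2). The kernel $K$ is continuous, has compact support and integrates to $1$. Moreover, $h\to0$ and $nh^d\to\infty$.

**Definition 1** A sequence of pre-smoothers belongs to $\mathcal S(M,q)$ if the following hold for $z$ in the window.

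(i) Only the $M$ design points nearest to $z$ receive weight. Their weights are measurable functions of $z$ and of these $M$ points. The functions may depend on $n,h,K,x$ and even $f$.

(ii) Almost surely, $\sum_ia_i(z)Q(X_i)=Q(z)$ for all $Q\in\mathcal P_q$.

(iii) $\mathrm E\sum_i a_i(z)^2$ is bounded uniformly in $n$ and $z$.

Negative weights are allowed. Condition (iii) says that the pre-smoother itself has bounded variance. It is automatic for nonnegative weights.

The source of the inflation is condition (ii). A new design point must take its weight away from other points, and only points that can share a neighbourhood with it are able to give any. To count them, let $\eta$ be a Poisson process of unit intensity and put
$$p_M(y)=P(\text{some closed ball contains }0,\ y\text{ and fewer than }M\text{ points of }\eta),$$
$$N_M=\int p_M(y)\,dy .$$
For example, $N_1$ is the mean number of Delaunay neighbours of a point.

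**Theorem 1** *Suppose that (A 1) and (A 2) hold, and fix $M$ and $q$.*

(a). *Every member of $\mathcal S(M,q)$ satisfies*
$$\liminf_{n\to\infty}\kappa_n\ \ge\ 1+\max_{0\ne\gamma\in\mathcal P_q}\frac{\gamma(0)^2}{\int\gamma(y)^2p_M(y)\,dy}\ \ge\ 1+\frac1{N_M}.\tag{3.1}$$

(b). *If $d=1$, then $N_M=2M$. The mean of the $M$ nearest responses attains the bound and is therefore optimal in $\mathcal S(M,0)$.*

The bound also covers nonlinear first steps such as local medians.

**Corollary 1** *Suppose in addition that the errors are Gaussian. Let $\tilde m(z)$ be any measurable function of $z$ and the $M$ nearest observations, with $\mathrm E\tilde m(z)^2$ uniformly bounded. Suppose that adding $Q(X_i)$ to each $Y_i$ adds $Q(z)$ to $\tilde m(z)$, for all $Q\in\mathcal P_q$. Then (3.1) holds, with $\kappa_n$ defined through the conditional variance in (2.2).*

To attain the bound for large $M$, the weight taken by a new point has to be spread suitably over a ball of twice the neighbourhood radius. The following rules achieve this.

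Let $w(u)=\exp(-1/(1-|u|^2))$ for $|u|<1$, and $w=0$ elsewhere. Let $k$ be $w$ times a polynomial, with $\nu(kQ)=Q(0)$ for $Q\in\mathcal P_q$. Take finitely many pairs $(\alpha_r,\beta_r)$ of smooth functions, compactly supported in the interior of $B$, such that
$$\nu(\alpha_rQ)=0\quad(Q\in\mathcal P_q),\qquad \nu(\beta_r)=0.\tag{3.2}$$

**Definition 2** (pair-corrected pre-smoother)

*Step 1:* For the $M$ points nearest to $z$, put $u_i=(X_i-z)/\rho(z)$ and $\mu=M^{-1}\sum_i\delta_{u_i}$.

*Step 2:* Form
$$\Phi_\mu=k+\sum_r\mu(\beta_r)\,\alpha_r+wP_\mu,\tag{3.3}$$
where $P_\mu\in\mathcal P_q$ solves the linear equations $\mu(\Phi_\mu Q)=Q(0)$, $Q\in\mathcal P_q$.

*Step 3:* If $\mu$ is regular, put $a_i(z)=\Phi_\mu(u_i)/M$. Otherwise use the least squares fit of degree $q$ to the $M$ points.

Regularity has the following meaning. Step 2 involves only the integrals $\mu(\varphi)$ of the functions $\beta_r$, $kQ$, $\alpha_rQ$ and $wQQ'$, with monomials $Q,Q'\in\mathcal P_q$. We call $\mu$ regular if each of these integrals is within a fixed $\epsilon_0$ of $\nu(\varphi)$. Here $\epsilon_0$ is so small that the equations for $P_\mu$ are uniformly nonsingular.

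For $q=0$ we take $k=w/\nu(w)$. Since $\alpha_r/w$ is bounded and $P_\nu=0$, we can then choose $\epsilon_0$ so that all weights are nonnegative.

**Theorem 2** *Suppose that (A 1) and (A 2) hold. Let $\kappa^*(M,q)$ be the infimum of $\liminf_n\kappa_n$ over $\mathcal S(M,q)$, and let $j=\lfloor q/2\rfloor$. Then*
$$\lim_{M\to\infty}M\big(\kappa^*(M,q)-1\big)=2^{-d}\binom{j+d/2}{j}^2.\tag{3.4}$$
*For each $\epsilon>0$ there is a pair-corrected pre-smoother for which $\lim_M M(\lim_n\kappa_n-1)$ exceeds (3.4) by less than $\epsilon$. It does not depend on $f,n,h$ or $K$, and for $q=0$ its weights are nonnegative.*

In particular, reproducing linear functions costs nothing in the leading constant.

## 4 Comparisons

Let $\theta$ be uniform on the unit sphere, and put $s_d(v)=P(|v-\theta|\le1)$.

**Proposition 1** *Under (A 1) and (A 2), the mean of the $M$ nearest responses satisfies*
$$\lim_{M\to\infty}M\big(\lim_n\kappa_n-1\big)=C_d:=\int s_d^2\,d\nu .$$
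*We have $C_1=1/2$ and $C_d>2^{-d}$ for $d\ge2$. Moreover, $C_d^{1/d}\to4/(3\sqrt3)\approx0.77$ as $d\to\infty$.*

Thus the ratio of the constant for matching to the optimal constant grows exponentially with the dimension. The coefficients of $1/M$ in low dimensions are as follows.

| First step | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| Matching | $1/2$ | $1/2-2/\pi^2\approx0.297$ | $1/5$ |
| Optimal, $q=0,1$ | $1/2$ | $1/4$ | $1/8$ |
| Optimal, $q=2,3$ | $9/8$ | $1$ | $25/32$ |

Bins contain a random number of points, so the BCE needs a separate statement. It also covers Nadaraya–Watson pre-smoothing with a kernel that is positive on an interval and zero elsewhere.

**Proposition 2** *Let $d=1$, suppose that (A 1) and (A 2) hold, and let $nf(x)b\to\lambda\in(0,\infty)$. In Definition 1 replace the $M$ nearest points by the points in a nonrandom interval $A_z\ni z$ of length $b$. Replace (ii) by the requirement that the weights sum to $1$ whenever $A_z$ contains a design point. Then*
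$$\liminf_n\kappa_n\ge(1-e^{-\lambda})^2+\frac{(1-e^{-\lambda}-\lambda e^{-\lambda})^2}{2\lambda}=1+\frac1{2\lambda}+O(e^{-\lambda}).$$

So a term of order $1/(nb)$ cannot be avoided. To first order the BCE pays twice this bound. Matching with $M=\lambda$ uses the same number of observations per location on average and pays $1/(2\lambda)$.

The optimal rules keep the usual bias. Suppose that $m$ has bounded derivatives of order $q+1$. By (ii), the conditional bias of $\tilde m(z)$ is at most $C\rho(z)^{q+1}\sum_i|a_i(z)|$. By Lemma 2 and (P2) below, this is $O(n^{-(q+1)/d})$ in $L^2$. For $h\asymp n^{-1/(d+4)}$ it is negligible if $q\ge1$, and also if $q=0$ and $d\le3$.

Three limitations should be noted. The results let $n\to\infty$ before $M\to\infty$. Except for $d=1$, $q=0$, and the trivial case $M=1$, we do not identify the optimal rule for a given finite $M$. Finally, the proof of Theorem 2 does not say how many pairs or how large an $M$ the gain requires, so we make no claim about small samples.

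## Appendix

Put $\delta=(nf(x))^{-1/d}$, so that $\delta/h\to0$. All estimates are uniform for $z$ in the window. We use two elementary consequences of (A 1).

**(P1)** Restricted to a fixed ball, the point process $\{(X_i-z)/\delta\}$ converges in total variation to a unit Poisson process, and its number of points has bounded moments. This remains true after deleting a fixed number of points. It also holds if the points are conditioned to avoid a ball around $z$ of radius at most $L\delta$, with $L$ fixed. The limit is then restricted to the complement of that ball.

**(P2)** $P(\rho(z)>t\delta)\le Ce^{-ct^d}$ for all $t>0$, also after deleting one point.

We also use the Mecke formula for a unit Poisson process,
$$\mathrm E\sum_{y\in\eta}F(y,\eta\setminus y)=\int \mathrm EF(y,\eta)\,dy,$$
and its analogue for pairs of distinct points (Last and Penrose, 2017, Chapter 4).

Fix $\gamma\in\mathcal P_q$ and $L\ge1$. Let $I(v,y,\eta)$ be the indicator that some closed ball of radius less than $L$ contains $v$, $y$ and fewer than $M$ points of $\eta$. Define
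$$T(v,\eta)=1-\sum_{y\in\eta}\gamma(y-v)I(v,y,\eta\setminus y)+\int\gamma(y-v)I(v,y,\eta)\,dy .$$
This depends only on the points within distance $2L$ of $v$. If their number is $N$, then $|T|\le CL^q(L^d+N)$.

**Lemma 1** *Let $\eta$ be a unit Poisson process.*

(a). $\mathrm ET(0,\eta)^2\le1+\int\gamma^2p_M$.

(b). *Let $v_1,\dots,v_M$ be the points of $\eta$ nearest to $0$, in order of distance. Put $\rho=|v_M|$ and*
$$G(v)=\int_{|y|\le\rho}\gamma(y-v)\,dy-\sum_{l=1}^M\gamma(v_l-v).$$
*Then $G\in\mathcal P_q$ and $\mathrm EG(0)=0$. On $\{\rho<L\}$,*
$$\mathrm E\big[T(v_i,\eta\setminus v_i)\mid v_1,\dots,v_M\big]=1+\gamma(0)+G(v_i).$$

**Proof of Lemma 1:** Put $U(y,\eta)=\gamma(y)I(0,y,\eta)$ and $D_{y'}U(y)=U(y,\eta\cup y')-U(y,\eta)$. The Mecke formulas give $\mathrm ET=1$ and
$$\mathrm E(T-1)^2=\int \mathrm EU(y,\eta)^2dy+\iint \mathrm E\big[D_{y'}U(y)\,D_yU(y')\big]\,dy\,dy'.$$
The first term is at most $\int\gamma^2p_M$. We show that the product in the second term vanishes for distinct nonzero $y,y'$.

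If $I(0,y,\eta)=0$, the first factor is zero. Otherwise choose a ball witnessing $I(0,y,\eta)=1$. If it does not contain $y'$, the first factor is again zero.

If it contains $y'$, shrink it by homotheties about $0$ until one of $y,y'$ lies on its boundary. By strict convexity, an arbitrarily small change of centre and radius expels that point while keeping $0$ and the other point. A small enough change admits no new point of $\eta$. The resulting ball shows that the factor belonging to the retained point is zero. This proves (a).

For (b), condition on $v_1,\dots,v_M$. The remaining points form a Poisson process on $\{|y|>\rho\}$. By the Mecke formula, the contributions of this region to the sum and to the integral in $T$ have the same mean. For $|y|\le\rho<L$, the ball $\rho B$ shows that the indicator equals $1$. The term $\gamma(0)$ appears because $v_i$ is omitted from the sum.

Finally, the Mecke formula gives $\mathrm E\sum_l\gamma(v_l)=\int\gamma(y)P(\rho>|y|)\,dy$, that is, $\mathrm EG(0)=0$. $\square$

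**Proof of Theorem 1(a):** Put
$$T_i=T\big(X_i/\delta,\{X_l/\delta:l\ne i\}\big),\qquad \phi_i=K((x-X_i)/h).$$
By (P1) and Lemma 1(a),
$$\mathrm E\sum_i\phi_i^2T_i^2\le nh^df(x)\|K\|^2\Big(1+\int\gamma^2p_M+o(1)\Big).\tag{A.1}$$
Next,
$$\mathrm E\sum_iW_i\phi_iT_i=\int K_h(x-z)\,\mathrm E\sum_ia_i(z)\phi_iT_i\,dz.$$
Fix $z$, let $J$ index its $M$ nearest points, and let $A=\{\rho(z)<L\delta\}$.

We first bound the contribution of $A^c$. Let $\rho'$ be the $M$-th neighbour distance of $z$ among $X_2,\dots,X_n$. On $A^c\cap\{1\in J\}$ we have $\rho'\ge\max(L\delta,|X_1-z|)$. Since $f$ is bounded, $\mathrm E(T_1^4\mid X_1)\le CL^C$. The Cauchy–Schwarz inequality and (P2) give
$$\mathrm E\sum_{i\in J}T_i^21_{A^c}\le CL^Cn\int P\big(\rho'\ge\max(L\delta,|s-z|)\big)^{1/2}ds\le C'L^Ce^{-c'L^d}.$$
By (iii), the contribution of $A^c$ therefore tends to $0$ as $L\to\infty$, uniformly in $n$.

On $A$, condition on the $M$ nearest points and put $v_i=(X_i-z)/\delta$. By (P1) and Lemma 1(b), the conditional mean of $T_i$ is $1+\gamma(0)+G(v_i)+o(1)$, uniformly for $i\in J$. It is bounded for fixed $L$. Also $\phi_i=K((x-z)/h)+o(1)$.

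By (i) the weights are fixed under this conditioning, and by (iii) $\mathrm E\sum_i|a_i(z)|$ is bounded. Since $G$ is a polynomial, (ii) gives
$$\sum_ia_i(z)\big(1+\gamma(0)+G(v_i)\big)=1+\gamma(0)+G(0).$$
The right side does not involve the weights. Its expectation on $A$ tends to $1+\gamma(0)$ when $n\to\infty$ and then $L\to\infty$. In this iterated limit, therefore,
$$\mathrm E\sum_iW_i\phi_iT_i\to\|K\|^2(1+\gamma(0)).\tag{A.2}$$
The Cauchy–Schwarz inequality, (A.1) and (A.2) yield
$$\liminf_n\kappa_n\ge\frac{(1+\gamma(0))^2}{1+\int\gamma^2p_M}.$$
Replace $\gamma$ by $t\gamma$ with $t=\gamma(0)/\int\gamma^2p_M$. This gives the first inequality in (3.1), and $\gamma=1$ gives the second. $\square$

**Proof of Corollary 1:** Put $a_i(z)=\sigma^{-2}\mathrm{Cov}(\tilde m(z),\epsilon_i\mid X_1,\dots,X_n)$. These weights satisfy (i), and they satisfy (iii) by Bessel's inequality.

Shift the responses by $tQ(X_i)$ and differentiate the conditional mean of $\tilde m(z)$ at $t=0$. For Gaussian errors the derivative is $\sum_ia_i(z)Q(X_i)$, and by assumption it is $Q(z)$. Thus (ii) holds.

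Bessel's inequality also gives $\mathrm{Var}(\hat m(x)\mid X_1,\dots,X_n)\ge\sigma^2\sum_iW_i^2$. Theorem 1(a) now applies. $\square$

From now on $\eta$ is a Poisson process with intensity $M\nu$. Add a point at the origin, and let $a_0(z)$ be the weight that this point receives at $z$. Put
$$\omega=M\int a_0(z)\,\nu(dz).$$

**Lemma 2** *Consider the nearest neighbour mean (with $q=0$) for any $M$, or a pair-corrected pre-smoother for $M\ge M_0(d,q)$. The rule belongs to $\mathcal S(M,q)$, and*
$$\lim_n\kappa_n=1+\mathrm E(\omega-1)^2 .$$
*The second moment of $\sum_ia_i(z)^2$ is bounded uniformly in $n$, $z$ and $M$. The same holds for the Poisson process, with or without the added point.*

**Proof of Lemma 2:** Conditions (i) and (ii) hold by construction. For the moment bound, only the least squares weights need attention. They satisfy
$$\sum_ia_i^2=\max_{0\neq Q\in\mathcal P_q}\frac{Q(0)^2}{\sum_iQ(u_i)^2}.$$
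This quantity is invariant under dilations and increases when points are removed.

For a block of $\dim\mathcal P_q$ points in $B$ it is at most $C\Delta^{-2}$, where $\Delta$ is the interpolation determinant. As $\Delta$ is a nonzero polynomial, $P(|\Delta|\le t)\le Ct^c$ for independent points with bounded densities, where $c=c(d,q)>0$.

Now condition on the $(M-1)$-th neighbour distance, ignoring any added point. The $M-2$ nearer points, rescaled to $B$, are i.i.d. with a bounded density, by (A 1). Taking the minimum over a sufficiently large fixed number of disjoint blocks gives the moment bound.

Next put $c_n(z,v)=\mathrm E\sum_ia_i(z)a_i(z+\delta v)$. The sum vanishes unless $\rho(z)+\rho(z+\delta v)\ge\delta|v|$. When both locations lie in the window, (P2) and the moment bound therefore give $|c_n|\le Ce^{-c|v|^d}$.

By (P1) and uniform integrability, $c_n$ converges to its counterpart $c(v)$ for the unit Poisson process. Dominated convergence in
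$$\mathrm E\sum_iW_i^2=\frac{\delta^d}{h^d}\iint K(s)K(s-\delta v/h)\,c_n(x-hs,v)\,ds\,dv$$
shows that $\kappa_n\to\int c(v)\,dv$.

The rule is invariant under translations and dilations. Hence the Mecke formula gives $\int c(v)\,dv=\mathrm E\omega^2$ and $\mathrm E\omega=\mathrm E\sum_ia_i(0)=1$. $\square$

Put $Z=\eta/M-\nu$. We write $O_r(t)$ for a variable whose $L^r$ norm is at most $Ct$, with $C$ independent of $M$ and $z$. For bounded $\varphi$ with bounded support,
$$\mathrm EZ(\varphi)^2=\nu(\varphi^2)/M,\qquad Z(\varphi)=O_r(M^{-1/2})\ \text{ for all }r.$$

Let $\Pi$ be a unit rate Poisson process on the half-line, with $M$-th arrival time $\Gamma_M$. Optional stopping shows that the increment of the martingale $\Pi(t)-t$ between the times $M$ and $\Gamma_M$ has second moment $\mathrm E|\Gamma_M-M|\le\sqrt M$. This gives the Bahadur (1966) type representation
$$\Gamma_M/M=1-(\Pi(M)-M)/M+O_2(M^{-3/4}).\tag{A.3}$$

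**Proof of Theorem 1(b) and Proposition 1:** For a unit vector $\theta$, the origin is among the $M$ points nearest to $t\theta$ exactly when the ball $t\theta+tB$ contains fewer than $M$ points of $\eta$. These balls increase with $t$. The condition therefore holds up to a value $t=\rho_\theta$, and $M\rho_\theta^d$ is an $M$-th arrival time. For the nearest neighbour mean, $\omega$ is the average of $\rho_\theta^d$ over the sphere.

If $d=1$, then $\omega=(\Gamma_M+\Gamma_M')/(2M)$ with independent terms, so $\mathrm E(\omega-1)^2=1/(2M)$. Also $p_M(y)=P(\Gamma_M>|y|)$, so $N_M=2M$. This proves Theorem 1(b).

In general, (A.3) gives $\rho_\theta^d=1-Z(\theta+B)+O_2(M^{-3/4})$. Averaging over $\theta$ gives $\omega=1-Z(s_d)+O_2(M^{-3/4})$. By Lemma 2, the limit in Proposition 1 is $\nu(s_d^2)$.

The function $s_d$ is supported on $2B$ and satisfies $\nu(s_d)=1$. It is not constant on $2B$ when $d\ge2$. Hence $\nu(s_d^2)>1/\nu(2B)=2^{-d}$.

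With $r=|v|$ we have $s_d(v)=P(\theta_1\ge r/2)$. This equals $\pi^{-1}\arccos(r/2)$ for $d=2$ and $(2-r)/4$ for $d=3$, and integration gives the values in the table. As $d\to\infty$, $s_d^{2/d}\to1-r^2/4$. Laplace's method gives $C_d^{1/d}\to\max_r r(1-r^2/4)=4/(3\sqrt3)$. $\square$

**Proof of Theorem 2:** Let $\gamma^*\in\mathcal P_q$ be determined by
$$\int_{2B}\gamma^*Q\,d\nu=Q(0),\qquad Q\in\mathcal P_q .$$
Up to scale, this is the minimum variance kernel; compare Gasser, Müller and Mammitzsch (1985) for $d=1$. It is radial, and $\int_{2B}\gamma^{*2}d\nu=\gamma^*(0)$.

Put $a=d/2-1$. Under the uniform law on $2B$, the variable $s=|v|^2/4$ has density $(a+1)s^a$ on $[0,1]$. The orthogonal polynomials for this density are the Jacobi polynomials $P_l^{(a,0)}(1-2s)$. They have value $\binom{l+a}{l}$ at $s=0$ and squared norm $(a+1)/(2l+a+1)$. Hence
$$2^d\gamma^*(0)=\sum_{l=0}^j\frac{2l+a+1}{a+1}\binom{l+a}{l}^2=\binom{j+a+1}{j}^2,$$
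where the sum telescopes. So the right side of (3.4) is $\gamma^*(0)$.

*Step 1: the lower bound.* Let $r_M$ be the radius of a ball of volume $M$, and put $y=r_Mv$. If $|v|<2$, the ball with diameter $[0,y]$ has volume $M|v/2|^d<M$. Hence $p_M(y)\to1$.

Conversely, every ball containing $0$ and $y$ contains a ball of radius $|y|/2$ whose centre is within $|y|/2$ of $0$. That ball contains one of $C(\epsilon)$ nonrandom balls of radius $(1-\epsilon)|y|/2$. Therefore
$$p_M(r_Mv)\le C(\epsilon)\,P\big(\mathrm{Poisson}(M(1-\epsilon)^d|v/2|^d)<M\big).$$
It follows that $p_M(r_Mv)\to0$ for $|v|>2$, and that $p_M(r_Mv)\le Ce^{-c|v|^d}$ uniformly in $M$.

For $\gamma=\gamma^*(\cdot/r_M)$, dominated convergence gives $\int\gamma^2p_M=M(\gamma^*(0)+o(1))$. Theorem 1(a) then yields
$$\liminf_{M\to\infty}M\big(\kappa^*(M,q)-1\big)\ge\gamma^*(0).$$

*Step 2: expansion of $\omega$.* Fix a pair-corrected rule. Fix $z$ with $|z|\le2$, and write $\rho=\rho(z)$. Because of the added point, $M\rho^d$ lies between the $(M-1)$-th and $M$-th arrival times for the balls around $z$. By (A.3),
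$$\rho^d=1-Z(z+B)+O_2(M^{-3/4}),\qquad \rho^d-1=O_r(M^{-1/2})\ \text{ for all } r.\tag{A.4}$$
The event $\rho\notin[1/2,2]$ has probability exponentially small in $M$.

Let $\varphi$ be one of the functions in the definition of regularity. It is smooth and vanishes outside the interior of $B$. Hence
$$\mu(\varphi)=\rho^d\nu(\varphi)+F(\rho)+O(1/M),\qquad F(s)=Z\big(\varphi((\cdot-z)/s)\big).$$
Moreover,
$$\sup_{1/2\le s\le2}|F'(s)|\le C\int_{1/2}^2(|F'|+|F''|)\,ds=O_r(M^{-1/2}).$$
Since $\mu(\varphi)$ is bounded, it follows that $\mu(\varphi)-\nu(\varphi)=O_r(M^{-1/2})$ for all $r$, and
$$\mu(\varphi)-\nu(\varphi)=\int_B\big(\varphi(y)-\nu(\varphi)\big)Z(z+dy)+O_2(M^{-3/4}).\tag{A.5}$$
In particular, the probability that $\mu$ is irregular is smaller than any power of $1/M$. By the moment bound of Lemma 2, this event is negligible in what follows.

For regular $\mu$ we have $Ma_0(z)=\Phi_\mu(u/\rho)$ with $u=-z$. The function $\Phi$ is smooth in its argument and in the finitely many integrals $\mu(\varphi)$, with bounded second derivatives. Also $\Phi_\nu=k$.

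Differentiate (3.3) at $\nu$ in the direction $\delta_y-\nu$, for $y\in B$. By (3.2), the derivative is
$$\ell(u,y)=\sum_r\alpha_r(u)\beta_r(y)+w(u)\dot P_y(u),$$
where $\dot P_y\in\mathcal P_q$ is determined by
$$\nu(w\dot P_yQ)=Q(0)-k(y)Q(y),\qquad Q\in\mathcal P_q.$$
Note that $\dot P_y$ does not depend on the pairs, and that $\int_B\ell(u,y)\,\nu(dy)=0$.

Put
$$H(u,y)=\big[\ell(u,y)+d^{-1}u\cdot\nabla k(u)\big]1_B(y).$$
Taylor's formula, (A.4) and (A.5) give
$$Ma_0(z)=k(u)+\int H(u,y)\,Z(z+dy)+O_2(M^{-3/4}).$$
For $|z|>2$, the origin is among the nearest points with probability at most $e^{-cM|z|^d}$. By Lemma 2, these $z$ contribute negligibly to $\omega$. Integrating over $z$ and using Minkowski's inequality, we obtain
$$\omega=1+Z(g)+O_2(M^{-3/4}),\qquad g(v)=\int H(u,u+v)\,\nu(du).$$
The function $g$ is bounded and supported on $2B$. By Lemma 2,
$$\lim_{M\to\infty}M\big(\lim_n\kappa_n-1\big)=\nu(g^2).\tag{A.6}$$
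It remains to make $g$ close to $-\gamma^*$ in $L^2(2B)$.

*Step 3: choice of $k$.* Let $Q\in\mathcal P_q$. Integration by parts gives
$$d^{-1}\int (u\cdot\nabla k)\,Q\,d\nu=-d^{-1}\nu\big(k\,\mathrm{div}(uQ)\big)=-Q(0).$$
Hence
$$\int H(u,y)Q(u)\,\nu(du)=-k(y)Q(y).\tag{A.7}$$
Applying (A.7) to $u\mapsto Q(y-u)$, we find
$$\nu(gQ)=\iint H(u,y)Q(y-u)\,\nu(du)\,\nu(dy)=-Q(0).$$

Now let $Q$ be homogeneous of degree $q+1$, and put $\check Q(u)=Q(-u)$. As a function of $u$, the difference $Q(y-u)-\check Q(u)$ belongs to $\mathcal P_q$. By (A.7) it contributes $\nu(k\check Q)$ to $\nu(gQ)$.

Since $\ell$ has mean zero in $y$, the remaining term $\check Q(u)$ contributes
$$d^{-1}\int(u\cdot\nabla k)\,\check Q\,d\nu=-\frac{d+q+1}{d}\,\nu(k\check Q).$$
Altogether, $\nu(gQ)=-\frac{q+1}{d}\nu(k\check Q)$.

The form $\nu(wQQ')$ is positive definite on $\mathcal P_{q+1}$. We can therefore choose $k\in w\mathcal P_{q+1}$ with the required moments up to degree $q$ and with
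$$\nu(k\check Q)=\frac d{q+1}\int_{2B}\gamma^*Q\,d\nu$$
for all homogeneous $Q$ of degree $q+1$. For $q=0$ the right side vanishes, and this choice is $k=w/\nu(w)$. With this $k$, the function $g+\gamma^*$ is orthogonal to $\mathcal P_{q+1}$ in $L^2(2B)$.

*Step 4: choice of the pairs.* Write $g=g_0+\sum_r\alpha_r\star\beta_r$, where
$$(\alpha\star\beta)(v)=\int\alpha(u)\beta(u+v)\,\nu(du)$$
and $g_0$ belongs to the rule without pairs.

Suppose that $\psi\in L^2(2B)$ is orthogonal to $\alpha\star\beta$ for all pairs satisfying (3.2). Let $\alpha_0,\beta_0$ be test functions on the interior of $B$. We may take for $\alpha$ any derivative of $\alpha_0$ of order $q+1$, and for $\beta$ any first derivative of $\beta_0$. Thus every distributional derivative of $\psi$ of order $q+2$ annihilates $\alpha_0\star\beta_0$.

Let $\alpha_0$ tend to a point mass at an interior point $u_0$ of $B$. Then these derivatives of $\psi$ vanish on the interior of $B-u_0$. Such sets cover the interior of $2B$, so $\psi\in\mathcal P_{q+1}$.

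The closed span of the functions $\alpha\star\beta$ therefore contains the orthogonal complement of $\mathcal P_{q+1}$. By Step 3 it contains $-\gamma^*-g_0$. Hence finitely many pairs bring $\nu(g^2)$ below $\gamma^*(0)+\epsilon$. Together with (A.6) and Step 1, this proves the theorem. $\square$

**Proof of Proposition 2:** We repeat the proof of Theorem 1(a), with a constant $\gamma$ and
$$T_i=1-\gamma\big(\#\{l\ne i:|X_l-X_i|\le b\}-2\lambda\big).$$
Given $X_i$ in the window, $T_i$ has second moment $1+2\lambda\gamma^2+o(1)$.

Condition on the points in $A_z$, and let $N$ be their number. For $X_i\in A_z$, the interval $[X_i-b,X_i+b]$ contains $A_z$, and its remaining part has length $b$. So $T_i$ has conditional mean $1-\gamma(N-1-\lambda)+o(1+N)$.

The leading expression is the same for all points in $A_z$, and $N$ is asymptotically Poisson with mean $\lambda$. Thus (A.2) holds with $1+\gamma(0)$ replaced by
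$$\lim_n\mathrm E\big[1-\gamma(N-1-\lambda);\,N\ge1\big]=1-e^{-\lambda}+\gamma(1-e^{-\lambda}-\lambda e^{-\lambda}).$$
Dividing the square of this expression by $1+2\lambda\gamma^2$ and maximizing over $\gamma$ gives the assertion. $\square$
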